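# Transfinite Iteration of Sequential Limit Derivatives

Claude

*Autonomous unpublished manuscript*

We determine how often the sequential construction of limit derivatives may have to be repeated before it stops. We construct, in ZFC, an Asplund space $C(K)$ with an equivalent $C^\infty$ norm and the following property. For each ordinal $1\le\alpha\le\omega_1$ it carries a Lipschitzian function whose Fréchet derivatives need exactly $\alpha$ rounds of weak* sequential limits, at every point, to fill out the topological limit derivative. No greater length is possible, and on spaces of smaller density a second round adds nothing for Lipschitzian functions. For Hölder functions, every nonzero countable length occurs on each infinite dimensional space with a Fréchet smooth norm.

*Keywords:* Asplund space, bounding number, Clarke subgradient, limit derivative, limiting subdifferential, scattered compact space, weak* sequential closure.

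*2020 Mathematics Subject Classification:* Primary: 49J52, 49J50. Secondary: 46B26, 54D55.

## 1. Introduction

Borwein and Fitzpatrick [5] compared two ways of taking limits of the derivatives of a locally Lipschitzian function, one using weak* convergent sequences and one using weak* closures. They proved that the two agree on subspaces of weakly compactly generated (WCG) spaces, and that on Asplund spaces the sequential set is weak* dense in the topological one. Their example on $C[0,\omega_1]$ shows that the closure cannot be dropped. In that example, however, repeating the sequential construction adds nothing. One might therefore hope that on Asplund spaces this construction, which underlies the calculus of [13] and [14], always has a sequentially closed graph, or acquires one after a fixed number of repetitions.

We show that no fixed countable number will do. Our main result, Theorem 3.4, gives one smoothly renormable space $C(K)$ on which every length from $1$ to $\omega_1$ is attained by a Lipschitzian function, at all points simultaneously. The closest results we know concern subsets of the dual balls of Asplund spaces. They give length two in ZFC, and large countable lengths under the continuum hypothesis (see Remark 3.7).

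Section 2 contains the upper bounds which make our examples optimal, and a method for prescribing limit derivatives. Section 3 contains the examples. The last of them shows that every countable length occurs even on Hilbert space once the Lipschitz condition is weakened.

## 2. Positive results

Throughout, $E$ is a real Banach space and $B^*$ is the closed unit ball of $E^*$. A space with an equivalent Fréchet smooth norm is Asplund and has a Lipschitzian $C^1$ bump function. If $E$ is Asplund then $B^*$ is weak* sequentially compact, and $E$ and $E^*$ have the same density character. For these facts see [5] and [7].

For $u,v:\mathbb N\to\mathbb N$ write $u\le^* v$ if $u(n)\le v(n)$ for all large $n$. The *bounding number* $\mathfrak b$ is the least cardinality of a family with no upper bound for $\le^*$. It is a regular cardinal with $\omega_1\le\mathfrak b\le 2^{\aleph_0}$ (see [9]).

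**Definition 2.1.** For a subset $G$ of a topological space put $G^{(0)}:=G$. For an ordinal $\alpha\ge1$, let $G^{(\alpha)}$ be the set of limits of convergent sequences from $\bigcup_{\gamma<\alpha}G^{(\gamma)}$. We use this notation in $E^*$ with the weak* topology, and in $E\times E^*$ with the product of the norm and weak* topologies.

Let $f:E\to\mathbb R$ be continuous. Let $\beta$ be a *bornology*, that is, a cover of $E$ by bounded sets which is stable under $A\mapsto -A$. The Fréchet bornology $F$ consists of all bounded sets. We write $x^*\in\partial_\beta f(x)$ if
$$\liminf_{t\to0+}\ \inf_{y\in A}\Big(\frac{f(x+ty)-f(x)}{t}-\langle x^*,y\rangle\Big)\ge0\qquad\text{for each }A\in\beta,$$
and $x^*=\nabla_\beta f(x)$ if in addition $-x^*\in\partial_\beta(-f)(x)$. With $G$ the graph of $\nabla_\beta f$, define
$$D^\beta_\alpha f(x):=\{x^*:(x,x^*)\in G^{(\alpha)}\},\qquad D^\beta_t f(x):=\{x^*:(x,x^*)\in \operatorname{cl}G\}.$$
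Starting from the graph of $\partial_\beta f$ instead gives $\partial^\beta_\alpha f(x)$ and $\partial^\beta_t f(x)$.

Thus $D^\beta_1$ and $\partial^\beta_1$ are the sequential constructions $D^\beta_\sigma$ and $\partial^\beta_\sigma$ of [5], and $\partial^F_1$ is the limiting subdifferential of [14]. The iterates increase with $\alpha$ and are contained in the topological constructions $D^\beta_t$ and $\partial^\beta_t$. If $f$ has Lipschitz constant $1$, its Clarke subgradient $\partial f(x)$ satisfies $\partial^F_t f(x)\subseteq\partial f(x)\subseteq B^*$.

**Theorem 2.2.** *Let $f:E\to\mathbb R$ be continuous and let $G$ be the graph of $\nabla_\beta f$ or of $\partial_\beta f$.*

(a) *$G^{(\omega_1)}$ is sequentially closed.*

(b) *If $E$ is separable then $G^{(\alpha)}$ is sequentially closed for some $\alpha<\omega_1$.*

(c) *If $f$ is locally Lipschitzian and $E$ has density character less than $\mathfrak b$, then $G^{(1)}$ is sequentially closed.*

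**Proof.** (a) Any sequence in $\bigcup_{\alpha<\omega_1}G^{(\alpha)}$ lies in a single $G^{(\alpha)}$. So this union is sequentially closed and equals $G^{(\omega_1)}$.

(b) Let $H_{m,\alpha}$ be the closure of $G^{(\alpha)}\cap(E\times mB^*)$ in the separable metrizable space $E\times mB^*$. Weak* convergent sequences are bounded, so $G^{(\alpha+1)}=\bigcup_m H_{m,\alpha}$. An increasing $\omega_1$-sequence of closed subsets of a separable metrizable space is eventually constant. Hence some countable $\alpha$ satisfies $H_{m,\alpha}=H_{m,\alpha+1}$ for all $m$, and then $G^{(\alpha+2)}=G^{(\alpha+1)}$.

(c) Suppose $(x_n,x_n^*)\in G^{(1)}$ converges to $(x,x^*)$. Choose $(x_{n,k},x^*_{n,k})\in G$ converging to $(x_n,x_n^*)$ as $k\to\infty$, with $\|x_{n,k}-x_n\|<1/n$. Let $Y\subseteq E$ be dense with $|Y|<\mathfrak b$. For $y\in Y$ choose $u_y:\mathbb N\to\mathbb N$ so that
$$|\langle x^*_{n,k}-x_n^*,y\rangle|<1/n\qquad\text{for }k\ge u_y(n).$$
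There is $u$ with $u_y\le^*u$ for all $y\in Y$. Then $x_{n,u(n)}\to x$, so the functionals $x^*_{n,u(n)}$ are bounded. They converge to $x^*$ pointwise on $Y$, hence weak*. □

These arguments are classical. The one in (b) goes back to Banach (see [16]), and (c) is the usual diagonal argument for $\mathfrak b$. The next result shows that the iterates keep the basic calculus rule.

**Proposition 2.3.** *If $f$ and $g$ are locally Lipschitzian on an Asplund space and $\alpha\ge1$, then $\partial^F_\alpha(f+g)(x)\subseteq\partial^F_\alpha f(x)+\partial^F_\alpha g(x)$ for all $x$.*

**Proof.** The case $\alpha=1$ is the sum rule of Mordukhovich and Shao [14]. Let $\alpha>1$ and argue by induction. An element of the left side is a weak* limit of sums $y_n^*+z_n^*$, where $y_n^*\in\partial^F_{\gamma_n}f(x_n)$, $z_n^*\in\partial^F_{\gamma_n}g(x_n)$, $1\le\gamma_n<\alpha$ and $x_n\to x$. The summands are bounded, so both converge weak* along a subsequence. □

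We now turn to prescribing limit derivatives.

**Lemma 2.4.** *Let $E$ have an equivalent Fréchet smooth norm, let $\Omega\subseteq E^*$ be open and connected in the norm topology, and let $g:E\to\mathbb R$ be $C^1$ with $\nabla g(E)\subseteq\Omega$. Let $U\subseteq E$ be nonempty and open, $\eta>0$ and $q\in\Omega$. Then there is a $C^1$ function $h$, vanishing off $U$, such that $\sup|h|<\eta$, $\nabla(g+h)(E)\subseteq\Omega$, and $\nabla(g+h)(z)=q$ for some $z\in U$.*

**Proof.** Call $h$ admissible if it has all these properties except perhaps the last. Let $R$ be the set of values $\nabla(g+h)(z)$ with $h$ admissible and $z\in U$. It is nonempty because $0$ is admissible.

Fix a Lipschitzian $C^1$ function $b:E\to[0,1]$ with $b(0)=1$ which vanishes off the unit ball, and put $C:=1+\sup\|\nabla b\|$. Suppose $p=\nabla(g+h)(z)\in R$ and the open ball $B(p,2\sigma)$ lies in $\Omega$. For $d\in E^*$ with $\|d\|<\sigma/C$ and $r>0$, let
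$$\varphi(x):=b\big((x-z)/r\big)\,\langle d,x-z\rangle .$$
Then $\nabla\varphi(z)=d$, $\|\nabla\varphi\|\le C\|d\|<\sigma$ and $|\varphi|\le r\|d\|$. By continuity of $\nabla(g+h)$, the function $h+\varphi$ is admissible when $r$ is small. Hence $B(p,\sigma/C)\subseteq R$.

It follows that $R$ is open. It is also closed in $\Omega$: if $B(p',3\sigma)\subseteq\Omega$ and some $p\in R$ has $\|p-p'\|<\sigma/C$, then $p'\in R$. So $R=\Omega$. □

Call a nondecreasing function $\theta:(0,\infty)\to(0,\infty)$ a *non-Lipschitz modulus* if $\theta(t)/t\to\infty$ as $t\to0+$. The Hölder moduli $t^a$ with $0<a<1$ are examples.

**Theorem 2.5.** *Let $E$ be infinite dimensional with an equivalent Fréchet smooth norm. Let $S\subseteq E^*$ contain $0$ and be open and connected in the norm topology, and let $\theta$ be a non-Lipschitz modulus. Then there is a continuous $f:E\to\mathbb R$, with $|f(x)-f(y)|\le\theta(\|x-y\|)$ for $x\neq y$, such that for all $x\in E$ and $\alpha\ge1$*
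$$D^F_\alpha f(x)=\partial^F_\alpha f(x)=S^{(\alpha)},\qquad D^F_t f(x)=\partial^F_t f(x)=\text{weak}^*\operatorname{cl}S .$$
*If $S\subseteq B^*$ then $f$ also has Lipschitz constant at most $1$.*

**Proof.** Let $\Omega_n$ be the component of $0$ in $\{x^*\in S:\|x^*\|<n\}$. These open connected sets increase, and their union is $S$ because $S$ is path connected. Choose $a_n>0$ so that
$$\min\{2nt,2a_n\}\le2^{-n}\theta(t)\qquad\text{for all }t>0. \tag{2.1}$$
Let $Q$ be a norm dense subset of $S$ whose cardinality is at most the density character of $E$. By Riesz's lemma and transfinite induction there are vectors $(e_q)_{q\in Q}$ in the unit ball with mutual distances at least $1/2$.

We construct $C^1$ functions $f_n$, with $\nabla f_n(E)\subseteq\Omega_n$ for $n\geq1$, and increasing closed nowhere dense sets $Z_n$. Start with $f_0:=0$ and $Z_0:=\{0\}$. Once $f_n$ is defined, let
$$r_n(x):=\max\{r\in(0,2^{-n}]:\operatorname{diam}\nabla f_n(B(x,r))\le2^{-n}\},$$
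where the balls are open. This is a positive function with Lipschitz constant at most $1$.

At stage $n\ge1$ put
$$c_n:=\min\{a_n,\ 2^{-n}r_0,\ \dots,\ 2^{-n}r_{n-1},\ 2^{-n}\operatorname{dist}(\cdot,Z_{n-1})^2\}.$$
Let $P$ be a maximal $3/n$-separated subset of $E$. The balls $B(p+e_q/n,\,1/(8n))$, for $p\in P$ and $q\in Q\cap\Omega_n$, are at mutual distance at least $1/(4n)$. Each contains a nonempty open set $U_{p,q}$ on which $c_n$ has positive infimum. Lemma 2.4 gives a $C^1$ function $h_{p,q}$ vanishing off $U_{p,q}$, and a point $z_{p,q}\in U_{p,q}$, with
$$|h_{p,q}|\le c_n,\qquad \nabla(f_{n-1}+h_{p,q})(E)\subseteq\Omega_n,\qquad\nabla(f_{n-1}+h_{p,q})(z_{p,q})=q .$$
Set $f_n:=f_{n-1}+\sum h_{p,q}$. Locally at most one term of the sum is nonzero. Obtain $Z_n$ by adding the uniformly separated set $\{z_{p,q}\}$ to $Z_{n-1}$. This completes the induction.

The $f_n$ converge uniformly to a function $f$, and
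$$|f-f_n|\le2^{-n}\min\{r_n,\ \operatorname{dist}(\cdot,Z_n)^2\}. \tag{2.2}$$
Since $f_n-f_{n-1}$ is bounded by $a_n$ and has Lipschitz constant at most $2n$, (2.1) shows that $f$ has modulus $\theta$. If $S\subseteq B^*$ then every $f_n$, and hence $f$, has Lipschitz constant at most $1$.

By (2.2), $\nabla_Ff(z)=\nabla f_n(z)$ for $z\in Z_n$. So for $x\in E$, $q\in Q$ and all large $n$, the function $f$ has Fréchet derivative $q$ at some point within $5/n$ of $x$.

Now fix any $x$ and let $t_n:=r_n(x)$. For $\|y\|\le1$ we have $r_n(x+t_ny)\le2t_n$. The mean value theorem and (2.2) give
$$\Big|\frac{f(x+t_ny)-f(x)}{t_n}-\langle\nabla f_n(x),y\rangle\Big|\le4\cdot2^{-n}. \tag{2.3}$$
If $x^*\in\partial_Ff(x)$, it follows that $\liminf_n\inf_{\|y\|\le1}\langle\nabla f_n(x)-x^*,y\rangle\ge0$. That is, $\nabla f_n(x)\to x^*$ in norm.

We have shown that the graphs of $\nabla_Ff$ and $\partial_Ff$ have the same norm closure as $E\times S$. Sets with the same norm closure have the same sequential limits and the same closure in the weaker topology of Definition 2.1. This gives the stated equalities. □

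**Remark 2.6.** Moving a derivative along a chain of small balls, as in Lemma 2.4, is an idea from the study of ranges of gradients of bump functions; see Borwein, Fabian and Loewen [4]. Functions with prescribed Clarke and approximate subdifferentials were obtained by Borwein, Moors and Wang [6]. Those sets are weak* closed, whereas here the subderivatives must be confined in norm.

For an arbitrary bornology $\beta$, (2.3) shows that any $x^*\in\partial_\beta f(x)$ is the weak* limit of $\nabla f_n(x)$. So the function of Theorem 2.5 satisfies
$$S^{(\alpha)}\subseteq D^\beta_\alpha f(x)\subseteq\partial^\beta_\alpha f(x)\subseteq S^{(1+\alpha)}\qquad(\alpha\ge1). \tag{2.4}$$

Our open sets will be obtained by adding a small ball. If $B^*$ is weak* sequentially compact, $M\subseteq E^*$ and $\varepsilon>0$, then
$$(M+\varepsilon\operatorname{int}B^*)^{(\alpha)}=M^{(\alpha)}+\varepsilon B^*\qquad(\alpha\ge1). \tag{2.5}$$
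This follows by induction. For one inclusion, pass to a subsequence along which the summands from $\varepsilon B^*$ converge. For the other, write $m+b=\lim\,(m_n+(1-1/n)b)$, where $m_n\to m$ weak*.

## 3. Limiting examples

All the examples use the following labelled trees of strictly increasing finite sequences of positive integers. For $\nu<\omega_1$, the tree $T_\nu$ has the empty sequence as its root, with label $\nu$. A node $s$ with label $\rho(s)=0$ is a leaf. A node $s$ with $\rho(s)>0$ has a child $s^\frown k$ for every $k$ larger than the entries of $s$. The labels of its children are chosen smaller than $\rho(s)$ and so that
$$\text{for each }\gamma<\rho(s),\qquad\rho(s^\frown k)\ge\gamma\ \text{ for all large }k. \tag{3.1}$$
To arrange this, use the predecessor of $\rho(s)$ if there is one, and a sequence increasing to $\rho(s)$ otherwise. Each $T_\nu$ is countable and has no infinite branch, and every ordinal $\gamma\le\nu$ occurs in it as a label.

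Let $T$ be the disjoint union of the $T_\nu$. We write $|s|$ for the length of $s$, and $s\preceq t$ if $s$ and $t$ belong to the same tree and $t$ extends $s$.

Fix also strictly increasing functions $u_\xi:\mathbb N\to\mathbb N$, for $\xi<\mathfrak b$, which have no common $\le^*$-bound and satisfy $u_\xi\le^*u_\eta$ for $\xi<\eta$. Such a family exists in ZFC [9].

**Example 3.1.** A scattered compact Hausdorff space $K$ such that $C(K)$ has density character $\mathfrak b$ and an equivalent $C^\infty$ norm.

Let
$$L:=\{(s,\lambda):s\in T,\ \lambda\le\mathfrak b,\text{ and }\lambda=\mathfrak b\text{ if }s\text{ is a leaf}\},$$
and write $\hat s:=(s,\mathfrak b)$. For $s\in T$ and $\xi<\mathfrak b$ put
$$W(s):=\{(t,\lambda)\in L:s\preceq t\},$$
$$V(s,\xi):=\{(t,\lambda)\in W(s):\lambda>\xi,\text{ and }t_{i+1}>u_\xi(t_i)\text{ whenever }|s|<i<|t|\}.$$
Give $L$ the coarsest topology in which all these sets are clopen. They separate points. When $s$ is not a leaf, they induce the order topology on the fibre $\{s\}\times[0,\mathfrak b]$.

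Say that a set is *$s$-small* if it is covered by finitely many of the sets $W(s^\frown k)$. We need two observations.

(i) *If $\xi<\eta$ then $V(s,\eta)\setminus V(s,\xi)$ is $s$-small.* Indeed, $u_\xi\le u_\eta$ beyond some integer $m$, and if the first entry of $t$ after $s$ exceeds $m$ then so do all later entries.

(ii) *Let $r\preceq s$. If $\hat s\notin V(r,\xi)$ then $V(r,\xi)\cap W(s)$ is empty. Otherwise it differs from $V(s,\xi)$ by an $s$-small set.* This is trivial for $r=s$. For $r\ne s$, the conditions defining $V(r,\xi)$ with $i<|s|$ say that $\hat s\in V(r,\xi)$. The condition with $i=|s|$ excludes an $s$-small set. The remaining conditions define $V(s,\xi)$.

We claim that each $W(s_0)$ is compact. Let $\mathcal U$ be an ultrafilter on $L$ containing it. The nodes $s$ with $W(s)\in\mathcal U$ form a finite chain; let $s$ be the last. Then $\mathcal U$ contains no $s$-small set, so by (i)
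$$\{\xi<\mathfrak b:V(s,\xi)\in\mathcal U\}=[0,\lambda)\qquad\text{for some }\lambda\le\mathfrak b .$$
If $s$ is a leaf then $\lambda=\mathfrak b$, so in all cases $(s,\lambda)\in L$. Now $W(r)\in\mathcal U$ exactly when $r\preceq s$. By (ii), $V(r,\xi)\in\mathcal U$ exactly when $r\preceq s$, $\hat s\in V(r,\xi)$ and $\xi<\lambda$. These are also the conditions for the two sets to contain $(s,\lambda)$. So $\mathcal U$ converges to $(s,\lambda)$, proving the claim.

Let $K:=L\cup\{\infty\}$ be the one-point compactification of $L$. If $Y\subseteq K$ meets $L$, choose $(s,\lambda)\in Y$ with $\rho(s)$ least, and with $\lambda$ least for this $s$. Then $Y\cap W(s)$ lies in the fibre of $s$, and $(s,\lambda)$ is isolated in $Y$. Thus $K$ is scattered, so $C(K)$ is Asplund and $C(K)^*=\ell_1(K)$. There are exactly $\mathfrak b$ generating clopen sets. Their indicators are at mutual distance $1$ and, with the constants, generate a dense subalgebra. So $C(K)$ has density character $\mathfrak b$.

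For the renorming we use a theorem of Haydon [10]: *$C(K)$ has an equivalent $C^\infty$ norm provided there is a bounded linear $J:C(K)\to c_0(K)$ such that each $x\neq0$ has a point $p$ with $|x(p)|=\|x\|$ and $(Jx)(p)\ne0$.* Choose weights $0<w_s\le1$ which tend to zero on each countable set $T_\nu$. Define
$$(Jx)(s,\lambda):=w_s\big(x(s,\lambda)-x(s,\lambda+1)\big)\qquad(\lambda<\mathfrak b),$$
$$(Jx)(\hat s):=w_s\big(x(\hat s)-x(\infty)\big),\qquad (Jx)(\infty):=x(\infty).$$
Given $\varepsilon>0$, we have $|x-x(\infty)|<\varepsilon/2$ over all but finitely many of the trees. Each remaining tree has only finitely many nodes with $2w_s\|x\|\ge\varepsilon$. On each fibre, $x$ has only finitely many jumps of size at least $\varepsilon$. Hence $Jx\in c_0(K)$.

Let $x\ne0$. If $|x(\infty)|=\|x\|$, take $p=\infty$. Otherwise choose a fibre meeting the closed set $\{|x|=\|x\|\}$, and let $p$ be the last point of that fibre in this set. In both cases $(Jx)(p)\ne0$. □

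Since every $\widehat{s^\frown k}$ belongs to every $V(s,\xi)$, observation (ii) also shows that
$$\widehat{s^\frown k}\to\hat s\quad\text{as }k\to\infty,\qquad\text{whenever }\rho(s)>0. \tag{3.2}$$
The essential property of $K$ is that there is no other sequential route to $\hat s$, even for signed measures.

**Lemma 3.2.** *Let $\rho(s)>0$, and suppose $A\subseteq K$ omits $\hat s$ and all but finitely many of the points $\widehat{s^\frown k}$. If measures $\mu_n\in C(K)^*$ carried by $A$ converge weak\* to $\mu$, then $\mu\{\hat s\}=0$.*

**Proof.** Write $W_k:=W(s^\frown k)$, with $W_k:=\emptyset$ if $s^\frown k$ is not a node. The sequence $(\mu_n)$ is bounded. After passing to a subsequence we may assume that $|\mu_n|(W_k)\to c_k$ for every $k$, and then $\sum c_k<\infty$.

Let $\varepsilon>0$. Choose $m$, larger than the entries of $s$, so that $\widehat{s^\frown k}\notin A$ for $k>m$ and
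$$\sum_{k>m}\big(c_k+|\mu|(W_k)\big)<\varepsilon .$$
Passing to a further subsequence, we may assume that
$$\sum_{m<k\le m+n}|\mu_n|(W_k)<\varepsilon\qquad\text{for all }n. \tag{3.3}$$
Let $F_n$ be a finite subset of $(A\cap W(s))\setminus\bigcup_{k\le m+n}W_k$ which carries all but $\varepsilon$ of the $|\mu_n|$-mass of that set.

Since $\mathfrak b$ has uncountable cofinality, some $\xi_0<\mathfrak b$ exceeds every $\lambda<\mathfrak b$ that is the second coordinate of an atom of $\mu$ or of a point of $\bigcup_nF_n$.

A point of $F_n$ with second coordinate $\mathfrak b$ is neither $\hat s$ nor one of the $\widehat{s^\frown k}$. So it is $\hat t$ for some $t\succeq s^\frown k^\frown l$ with $k>n$. Let $v(n)$ be an integer exceeding the finitely many $l$ that arise in this way. The family $(u_\xi)_{\xi\ge\xi_0}$ is unbounded, so there is $\xi\ge\xi_0$ with $u_\xi(n)>v(n)$ for infinitely many $n$. For those $n$ we have $l<u_\xi(n)<u_\xi(k)$ for every such $t$, and therefore $F_n\cap V(s,\xi)=\emptyset$.

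Consider the set $O:=V(s,\xi)\setminus\bigcup_{k\le m}W_k$, which is clopen in $K$ and contains $\hat s$. By (3.3) and the choice of $F_n$, we have $|\mu_n|(O)\le2\varepsilon$ for infinitely many $n$. Hence $|\mu(O)|\le2\varepsilon$. On the other hand
$$O\setminus\{\hat s\}\subseteq\bigcup_{k>m}W_k\ \cup\ \{(s,\lambda):\xi<\lambda<\mathfrak b\},$$
which has $|\mu|$-measure less than $\varepsilon$. So $|\mu\{\hat s\}|\le3\varepsilon$, and $\varepsilon$ was arbitrary. □

We write $\delta_p$ for the point mass at $p\in K$.

**Proposition 3.3.** *Fix $1\le\alpha\le\omega_1$. For $0\le\gamma\le\alpha$ let*
$$N_\gamma:=\{\hat s:\gamma<\rho(s)\le\alpha\},\qquad M_\gamma:=\{\mu\in C(K)^*:\|\mu\|\le1,\ |\mu|(N_\gamma)=0\}.$$
*Then $M_0^{(\gamma)}=M_\gamma$.*

**Proof.** We use induction on $\gamma\geq1$. Put
$$A:=\bigcup_{\gamma'<\gamma}(K\setminus N_{\gamma'})=K\setminus\{\hat s:\gamma\le\rho(s)\le\alpha\}.$$
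Every $\mu\in M_0^{(\gamma)}$ is the weak* limit of a sequence in $B^*$ carried by $A$. If $\hat s\in N_\gamma$ then (3.1) shows that Lemma 3.2 applies, so $\mu\{\hat s\}=0$. As $\mu$ is atomic, $\mu\in M_\gamma$.

Conversely, let $\mu=\sum_ic_i\delta_{p_i}$ with $\sum|c_i|\le1$ and $p_i\notin N_\gamma$. Each $p_i$ either lies in $A$ or is $\hat s$ with $\rho(s)=\gamma$. By (3.2) there are $p_{i,n}\in A$ with $p_{i,n}\to p_i$. The measures $\sum_{i\le n}c_i\delta_{p_{i,n}}$ converge weak* to $\mu$ by dominated convergence. Each has finite support in $A$, so it belongs to $M_{\gamma'}$ for some $\gamma'<\gamma$. □

We can now prove the main result.

**Theorem 3.4.** *Let $K$ be as in Example 3.1 and give $C(K)$ the supremum norm. Let $1\le\alpha\le\omega_1$ and $0<\varepsilon<1$. There are a function $f:C(K)\to\mathbb R$ with Lipschitz constant $1$ and norm closed convex sets $S_\gamma\subseteq B^*$, for $1\le\gamma\le\alpha$, such that at every $x\in C(K)$:*

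(a) *$D^F_\gamma f(x)=\partial^F_\gamma f(x)=S_\gamma$ for $1\le\gamma\le\alpha$;*

(b) *$S_{\gamma+1}$ contains a point at distance at least $1-\varepsilon$ from $S_\gamma$, for $1\le\gamma<\alpha$;*

(c) *$S_\alpha=D^F_tf(x)=\partial^F_tf(x)=\partial f(x)=B^*$.*

*If $\alpha$ is infinite then, for every bornology $\beta$ and every $x$, the sets $D^\beta_\gamma f(x)$ and $\partial^\beta_\gamma f(x)$ also first equal $B^*$ at $\gamma=\alpha$.*

**Proof.** With the notation of Proposition 3.3, apply Theorem 2.5 to the open convex set
$$S:=(1-\varepsilon)M_0+\varepsilon\operatorname{int}B^*\subseteq B^*.$$
By (2.5) and Proposition 3.3, part (a) holds with
$$S_\gamma:=(1-\varepsilon)M_\gamma+\varepsilon B^*=\{\mu\in B^*:|\mu|(N_\gamma)\le\varepsilon\}.$$
In the last equality the inclusion from left to right is clear. For the reverse, let $a:=|\mu|(N_\gamma)\le\varepsilon$ and let $\mu'$ be the restriction of $\mu$ to $K\setminus N_\gamma$. Then $\mu'/(1-a)\in M_\gamma$ and $\|\mu-(1-\varepsilon)\mu'/(1-a)\|\le\varepsilon$.

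For (b), take $\delta_{\hat s}$ with $\rho(s)=\gamma+1$. Since $N_\alpha$ is empty we have $S_\alpha=B^*$, and the other sets in (c) lie between $S_\alpha$ and $B^*$. The last assertion follows from (2.4), because for infinite $\alpha$ we have $1+\alpha=\alpha$, and $1+\gamma<\alpha$ whenever $\gamma<\alpha$. □

The examples in [5] are concave. At a single point, the greatest possible length is already attained by a concave function.

**Example 3.5.** A concave Lipschitzian function $f$ and a point $x$ such that, for every bornology $\beta$, the sets $D^\beta_\gamma f(x)=\partial^\beta_\gamma f(x)$ increase strictly for $1\le\gamma\le\omega_1$.

Take $f:=-\|\cdot\|_\infty$ on $C(K)$ and $x\equiv1$, and use Proposition 3.3 with $\alpha=\omega_1$. By concavity, a $\beta$-subderivative of $f$ at $y$ is a $\beta$-derivative, and hence a Gateaux derivative. In that case $|y|$ attains its maximum at just one point $p$, and the derivative is $\pm\delta_p$. A continuous function on $[0,\mathfrak b]$ is eventually constant, so $p\notin N_0$. Thus all the subderivatives lie in $M_0$, and $\partial^\beta_\gamma f(x)\subseteq M_\gamma$.

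If $s$ is a leaf then $\hat s$ is isolated, and $f$ has Fréchet derivative $-\delta_{\hat s}$ at $x+t\chi_{\{\hat s\}}$ for every $t>0$. Letting $t\to0$ and using (3.2), we get $-\delta_{\hat s}\in D^\beta_1f(x)$ whenever $\rho(s)\le1$. Induction using (3.2) now gives, for $\gamma\ge1$,
$$-\delta_{\hat s}\in D^\beta_\gamma f(x)\iff\rho(s)\le\gamma .$$
Every countable ordinal is a label, so the sets increase strictly. □

Corollary 2.9(b) of [5] recovers $\partial f(x)$ on an Asplund space as the weak* closure of $\operatorname{conv}D^F_1f(x)$. In Example 3.5 we have $(\operatorname{conv}D^F_1f(x))^{(\gamma)}\subseteq M_{1+\gamma}$, while $\partial f(x)$ contains every $-\delta_{\hat s}$. So that closure cannot be replaced by any countable number of sequential closures.

Combining the examples with Theorem 2.2(c) gives the exact threshold.

**Corollary 3.6.** *The least density character of a Banach space carrying a locally Lipschitzian function $f$ for which the graph of $\partial^F_1f$ is not sequentially closed is $\mathfrak b$. It is attained by a space with an equivalent $C^\infty$ norm on which all lengths from $1$ to $\omega_1$ occur.*

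**Remark 3.7.** Trees of convergent sequences as models of sequential order come from Arhangel'skii and Franklin [2]. Using a well ordered unbounded family to destroy diagonal sequences is a familiar device in set-theoretic topology (see [9], [15]). In Example 3.1 one such family acts at all levels of a tree at once, which keeps the fibres well ordered and the compactification scattered.

The closest Banach space results we know are those of Martínez-Cervantes [11]. He showed that the dual ball of the Johnson–Lindenstrauss space has sequential order two. Under the continuum hypothesis he obtained arbitrarily large countable orders, using compact spaces of the kind constructed by Bashkirov [3]. Those balls have the additional property that all their sequentially closed subsets are closed. Ours does not, since it contains a copy of $[0,\mathfrak b]$, and we make no claim about the orders possible in ZFC under that requirement.

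For locally Lipschitzian functions on subspaces of WCG spaces, one round gives the whole topological limit derivative ([5], Theorem 2.6). Our last result shows that no weaker modulus of continuity can replace the Lipschitz condition there. It applies in particular to $\ell_2$, where Theorem 2.2(b) shows that its range of lengths is the largest possible.

**Theorem 3.8.** *Let $E$ be infinite dimensional with an equivalent Fréchet smooth norm, let $\theta$ be a non-Lipschitz modulus, and let $1\le\alpha<\omega_1$. There is a continuous $f:E\to\mathbb R$ with modulus $\theta$ such that, at every $x$, the sets $D^F_\gamma f(x)=\partial^F_\gamma f(x)$ increase strictly for $1\le\gamma\le\alpha$ and are constant for $\gamma\ge\alpha$.*

**Proof.** By the Josefson–Nissenzweig theorem ([8], Chapter XII), $E^*$ contains a normalized weak* null sequence. Such a sequence contains a basic sequence ([1], Section 1.5). Index the latter as $(e^*_t)_{t\in T_\alpha}$, and choose $c>0$ so that $\|\sum a_te_t^*\|\ge c\max|a_t|$ for all finite sums.

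Let $m(t)$ be the penultimate entry of $t$, with $m(t):=1$ if $|t|\le1$. Put
$$v_s:=\sum_{t\preceq s}m(t)!\,e_t^*,\qquad R_\gamma:=\{\tau v_s:0\le\tau\le1,\ s\in T_\alpha,\ \rho(s)\le\gamma\}.$$
We show by induction that $R_0^{(\gamma)}=R_\gamma$ for all $\gamma$. Since $m(s^\frown k)$ does not depend on $k$, we have $v_{s^\frown k}\to v_s$ weak*. This gives $R_\gamma\subseteq R_0^{(\gamma)}$.

Conversely, suppose $\tau_nv_{s_n}\to x^*$ weak*, with $0\le\tau_n\le1$ and $\rho(s_n)<\gamma$. The sequence is bounded, and so are the numbers $\tau_n\,m(s_n)!$. After passing to a subsequence there are two cases.

Suppose first that $m(s_n)\to\infty$. The coefficients of $v_{s_n}$ other than the last have sum at most $2+\sum_{1\le i<m(s_n)}i!$, which is $o(m(s_n)!)$. As $e^*_{s_n}\to0$ weak*, we get $x^*=0\in R_\gamma$.

Suppose instead that $m(s_n)$ is bounded. Then the nodes $s_n$ have only finitely many parents. We may assume that $\tau_n\to\tau$, and that either $s_n=s$ for all $n$ or $s_n=s^\frown k_n$ with $k_n\to\infty$. In both cases $x^*=\tau v_s$ and $\rho(s)\le\gamma$, using (3.1) in the second. This completes the induction.

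Apply Theorem 2.5 to the open connected set $S:=R_0+(c/3)\operatorname{int}B^*$. By (2.5),
$$D^F_\gamma f(x)=\partial^F_\gamma f(x)=R_\gamma+(c/3)B^*\qquad(\gamma\ge1).$$
These sets are constant for $\gamma\ge\alpha$. To see that they increase strictly before that, it suffices to show that $\|v_s-\tau v_t\|\ge c/2$ for $s\ne t$ and $0\le\tau\le1$.

If $s\not\preceq t$, the coefficient of $e_s^*$ in $v_s-\tau v_t$ is at least $1$. If $s\preceq t$, the coefficients at the root and at $t$ are $1-\tau$ and $-\tau\,m(t)!$, and one of them has absolute value at least $1/2$. □

**Remark 3.9.** The vectors $v_s$ are an iterated form of von Neumann's set $\{e_m+me_n\}$ in $\ell_2$. Long chains of weak* sequential closures of unbounded sets have been studied since Mazurkiewicz and Banach; see the survey [16]. It is also known that one round can fail to give a closed set or a sequentially closed graph for non-Lipschitzian data: see Remark 2.10 of [5], Example 1.7 of [13] and Example 5.6 of [12]. Theorem 3.8 adds that every countable length occurs, at every point, for functions whose modulus of continuity is as close to Lipschitz as one pleases.
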